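# Linear Sharing Rules for Sewage Discharging in a Line: Stability and the Cost of Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Firms along a river can raise their joint profit by trading discharge quotas, provided that they agree on how to divide it. For the sewage discharge game (SDG) with $n$ firms, Liu et al. (2023) proposed $2^{n-2}$ marginal vectors as core allocations, on the basis of a property called directional-convexity. In this paper, we determine how far that result can be improved by rules that are linear in the characteristic function. We make three contributions. Firstly, we construct an SDG that is not directional-convex under any ordering, which refutes their Theorem 4. Secondly, we show that their allocations nevertheless lie in the core, and we find all linear rules that do so in every SDG. These rules form a product of simplices with $n!$ vertices, exactly $2^{n-1}$ of which are marginal vectors. Thirdly, we show that the largest fraction of its cooperative gain that a symmetric linear rule can guarantee to every coalition is $(\tfrac12+o(1))\sqrt{\pi\ln n/n}$. The Shapley value guarantees only $(e+o(1))\ln n/n$, and we find its exact guarantee for every coalition size.

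*Key words:* cooperative game; sewage discharge; core; linear rule; Shapley value

## 1. Introduction

A river can absorb only a limited amount of sewage. An upstream firm that discharges less leaves room for a more productive firm downstream, and it expects to be compensated. Part of that room may be taken by firms in between that are not party to the agreement. Liu et al. (2023) model this situation as the sewage discharge game (SDG). They offer the river authority $2^{n-2}$ marginal vectors, which it can mix according to its view of fairness.

Every such mixture is linear in the coalition values, as is the Shapley value. Linearity is useful in a long-term agreement, because the payments are the same whether accounts are settled season by season or all at once. It leads to three questions. (i) Does directional-convexity explain why the proposed allocations are stable? (ii) How much larger can the menu of stable linear rules be made? (iii) How much stability is lost if the rule must also be symmetric? We answer them in turn.

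First, we give a nine-firm SDG with linear profits that is not directional-convex under any ordering (Proposition 1). A free-rider acts as a fixed cost of reaching a distant seller, and this can turn two buyers into substitutes. The stability of the proposed allocations therefore needs a different proof.

Second, we describe every linear rule that selects a core allocation in all SDGs (Theorem 1). Each firm chooses at most one upstream partner and pays it the part of its own incremental contribution that depends on that partner. These $n!$ rules and their mixtures are stable, and no other linear rule is. On the class of directional-convex games, the count $2^{n-2}$ is optimal among marginal vectors (Theorem 2).

Third, we measure the cost of symmetry. We compute the exact worst-case fraction of its gain that a coalition receives under the Shapley value (Theorem 3). We then find the best guarantee among all symmetric linear rules, including its leading constant (Theorem 4). Both results also hold for the class of games with a population monotonic allocation scheme.

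Section 2 reviews the literature and Section 3 sets up the model. Section 4 studies the structure of the game, Section 5 treats stable rules, and Section 6 treats symmetric rules. Section 7 concludes. Proofs are in the Electronic Companion.

## 2. Literature Review

Our work draws on three streams: river-sharing games, relaxations of convexity, and linear values.

### 2.1. River-Sharing Games

Ambec and Sprumont (2002) introduce the downstream incremental allocation, which is the marginal vector of the river order. Ambec and Ehlers (2008) show that it satisfies the core constraints when agents are satiable and outsiders do not cooperate. After a change of variables, the SDG is essentially their game. The hierarchical outcomes of Demange (2004) are stable against connected coalitions, whereas in the SDG disconnected coalitions can also block.

The closest work is Liu et al. (2023). To our knowledge, theirs is the largest family of linear core selections proposed for this game. We determine the whole family.

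### 2.2. Relaxations of Convexity

In a convex game every marginal vector is in the core (Shapley 1971). Weaker conditions include permutational convexity (Granot and Huberman 1982), population monotonicity (Sprumont 1990) and 3-distant convexity (Bando et al. 2026). Average convexity keeps the Shapley value in the core (Sprumont 1990, Iñarra and Usategui 1993). We instead ask how far outside the core it can be.

Our structural lemmas adapt standard arguments on substitutes and complements in network flows (Granot and Veinott 1985) to flows with free-riders.

### 2.3. Linear Values

Rules that share the dividends of unanimity games are studied by Derks et al. (2000). Ruiz et al. (1998) describe the efficient, symmetric and linear values. We use the "procedural" form of Malawski (2013), with arbitrary real coefficients, and the multilinear extension of Owen (1972). Our hard instances resemble examples of Kalai and Lifshitz (2025), in which a supermajority overrides a judge.

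## 3. Preliminaries

### 3.1. Sewage Discharge Game

The firms $N=\{1,\dots,n\}$ are numbered from upstream to downstream. Firm $i$ discharges $x_i\in[a_i,u_i]$ and earns $f_i(x_i)$, where $f_i$ is increasing, concave and differentiable with $f_i(0)=0$. The pollution levels satisfy
$$c_0=b_0,\qquad c_i=\kappa_{i-1}c_{i-1}+x_i\le b_i,$$
with residual rates $\kappa_i\in(0,1]$ and $\kappa_0=1$.

A *myopic* firm discharges $\min\{u_i,\,b_i-\kappa_{i-1}c_{i-1}\}$. Let $\theta_i$ and $d_i$ be the discharges and pollution levels when all firms are myopic. As in Liu et al. (2023), this outcome is assumed feasible, that is, $\theta_i\ge a_i$. The value $v(S)$ is the largest total profit of $S$ when all other firms are myopic. The *gain* of $S$ is
$$w(S)=v(S)-\sum_{i\in S}v(\{i\}).$$

### 3.2. Rules and Stability

A *rule* $\varphi$ assigns to every game $v$ on $N$ a payoff vector with sum $v(N)$. It is *linear* if it is a linear map of $v$, and *symmetric* if it commutes with relabelings of the players. It is *$\rho$-stable* if
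$$\sum_{i\in S}\big(\varphi_i(v)-v(\{i\})\big)\ge\rho\, w(S)\quad\text{for every SDG $v$ on $N$ and every }S\subseteq N.$$
A $1$-stable rule always selects a core allocation, and we call it *stable*.

A game is *directional-convex* under an ordering $\pi$ if $v(A)+v(B)\le v(A\cup B)+v(A\cap B)$ whenever
$$\min\pi(B\setminus A)>\max\pi(A\cap B)\quad\text{and}\quad\min\pi(A\setminus B)>\min\pi(A\cap B).$$
Following Liu et al. (2023), disjoint pairs are included, so such games are superadditive.

### 3.3. Notations

| Notation | Meaning |
|---|---|
| $[l:r]$ | the firms $l,\dots,r$ |
| $T^{<i}$, $T^{>i}$ | the members of $T$ upstream and downstream of $i$ |
| $M_i(T)$ | the worth of $T$ minus that of $T\setminus i$, in the game at hand |
| $U_T$ | the game worth $1$ on supersets of $T$ and $0$ elsewhere |
| $x^+$, $x^-$ | $\max\{x,0\}$ and $\max\{-x,0\}$ |

## 4. Structure of the Sewage Discharge Game

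### 4.1. Quota Transfers

Let $K_i=\kappa_1\cdots\kappa_{i-1}$, and define
$$y_i=\frac{x_i-\theta_i}{K_i},\qquad s_i=\frac{d_i-c_i}{K_i},\qquad \sigma_i=\frac{\theta_i-a_i}{K_i},\qquad t_i=\frac{u_i-\theta_i}{K_i}.$$
We call $s_i$ the *slack*, $\sigma_i$ the *supply* and $t_i$ the *toll* at $i$. Then $s_0=0$ and $s_i=s_{i-1}-y_i$.

Given the discharge bounds, induction shows that the constraints $c_i\le b_i$ are together equivalent to $s\ge0$. A myopic firm takes $y_i=\min\{t_i,s_{i-1}\}$: if $t_i>0$ then $d_i=b_i$, and if $t_i=0$ the firm discharges $u_i$.

A *plan* is a vector $y\in\prod_i[-\sigma_i,t_i]$ with nonnegative slacks. It is *$S$-feasible* if $s_i=(s_{i-1}-t_i)^+$ for all $i\notin S$. It is a plan *on* $[l:r]$ if it vanishes outside $[l:r]$ and $s_r=0$. Put
$$g_i(y_i)=f_i(\theta_i+K_iy_i)-f_i(\theta_i),\qquad G_S(y)=\sum_{i\in S}g_i(y_i).$$
Since $v(\{i\})=f_i(\theta_i)$, the gain $w(S)$ is the maximum of $G_S$ over $S$-feasible plans.

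Firm $i$ is *saturated* if $y_i=t_i$. A saturated firm always meets the condition imposed on outsiders, and an outsider with $s_i>0$ is saturated.

The first lemma is a form of the decomposition in Lemma 4 and Theorem 2 of Liu et al. (2023).

**Lemma 1.** *Every coalition $S$ has an optimal plan that is a sum of plans on disjoint intervals $[l:r]$, each with $l,r\in S$ and $s_l,\dots,s_{r-1}>0$.*

We call such a plan *normal*, and its intervals *blocks*. An outsider $i$ inside a block is saturated. If an outsider $i$ lies in no block, then $w(S)\le w(S^{<i})+w(S^{>i})$.

The next three lemmas take the place of directional-convexity. In them, $M$ refers to $w$.

**Lemma 2.** *(i) For all coalitions $A,B$,*
$$w(A)+w(B)\le w(A\cup B)+\sum_{i\in A\cap B}g_i(t_i).$$
*In particular, $w$ is superadditive and monotone.*

*(ii) For every coalition $T$ and all $l\le r+1$,*
$$w(T\cap[1:r])+w(T\cap[l:n])\le w(T)+w(T\cap[l:r]).$$

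**Lemma 3.** *Let $y$ be a plan on $I=[l:r]$, let $r'\in\{r-1,r\}$, and let $H\subseteq[l:r']$ consist of saturated firms. Then*
$$G_{I\setminus H}(y)\le w(I)-\sum_{h\in H}M_h([1:r']).$$

**Lemma 4.** *For all coalitions $S,T$,*
$$w(S)\le\sum_{i\in S\cap T}M_i(T)+w(S\cup T)-w(T).\tag{1}$$

Inequality (1) says that the gain of $S$ is visible from any coalition $T$. It appears either in the marginal contributions of the members present or in the joint contribution of those absent.

### 4.2. Failure of Directional-Convexity

Any nonnegative supplies and tolls can be realized. Take $\kappa_i=1$, $b_0=0$, $a_i=0$, $u_i=\sigma_i+t_i$ and $b_i=\sigma_1+\dots+\sigma_i$.

**Proposition 1.** *The following SDG with linear profits is not directional-convex under any ordering.*

| Firm | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| supply | 8 | 8 | 0 | 2 | 2 | 0 | 2 | 1 | 0 |
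| toll | 0 | 0 | 3 | 0 | 0 | 2 | 1 | 1 | 1 |
| slope of $f_i$ | 1 | 1 | 1 | 1 | 1 | 2 | 10 | 10 | 40 |

For intuition, consider the coalition $\{1,4,7\}$. Firm 6 absorbs all its local supply, so it must pay the toll of firm 3 to bring quota from firm 1. Serving firm 9 as well is then cheap. Once firm 6 joins, the local supply suffices, and that toll becomes a cost of serving firm 9.

### 4.3. Threshold Games on a River

A *limit game* is a pointwise limit of SDGs on $N$. Linear rules are continuous, so their stability guarantees extend to limit games. In a game with values in $\{0,1\}$, a coalition of worth $1$ is said to *win*.

**Lemma 5.** *The following $\{0,1\}$-valued games are limits of SDGs with linear profits.*

*(i) Threshold games. Fix a firm $z$, integers $\omega_1,\dots,\omega_{z-1}\ge0$ and an integer $1\le r\le\sum_i\omega_i$. A coalition $T$ wins if and only if $z\in T$ and $\sum_{i<z,\,i\notin T}\omega_i<r$.*

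*(ii) Gate games $\Gamma(k,r)$. Fix $k\ge2$, $m=n-k$, $1\le r\le m$ and $S=[m+1:n]$. A coalition $T$ wins if and only if either $S\subseteq T$, or $n\in T$ and $T$ misses fewer than $r$ firms of $[1:m]$.*

## 5. Stable Linear Rules

### 5.1. Sewage Discharge Games

For $i<z$, define
$$D_{iz}=M_z([1:z])-M_z([1:z]\setminus i)=M_i([1:z])-M_i([1:z-1]).$$
This is the part of the incremental contribution of $z$ that depends on $i$. Given numbers $\beta=(\beta_{iz})_{i<z}$, start from the downstream incremental allocation and let each $z$ pay $\beta_{iz}D_{iz}$ to each $i<z$:
$$\varphi^\beta_z(v)=M_z([1:z])-\sum_{i<z}\beta_{iz}D_{iz}+\sum_{j>z}\beta_{zj}D_{zj}.$$

**Theorem 1.** *A linear rule is stable if and only if it equals $\varphi^\beta$ for some $\beta$ with*
$$\beta_{iz}\ge0\quad\text{and}\quad\sum_{i<z}\beta_{iz}\le1\quad\text{for all }z.\tag{2}$$
*The parameter $\beta$ is unique, so these rules form a product of simplices with $n!$ vertices.*

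*The marginal vector of an arrival order is stable if and only if each firm is followed by at most one firm located upstream of it. There are exactly $2^{n-1}$ such orders.*

Each of these rules needs only $O(n^2)$ coalition values.

Theorem 1 also limits what an authority can promise upstream. In the bilateral trade $U_{\{i,n\}}$, the seller $i$ receives $\beta_{in}$. Hence every stable linear rule leaves some seller at most $1/(n-1)$ of the gain from its trade with firm $n$, although both parties are indispensable.

### 5.2. Games with Directional-Convexity

**Theorem 2.** *Let $n\ge3$. A linear rule selects a core allocation in every game that is directional-convex under the river order if and only if it equals $\varphi^\beta$, where $\beta$ satisfies (2) and $\beta_{1z}=0$ for all $z$. There are $(n-1)!$ extreme rules. The marginal vectors among them are exactly the $2^{n-2}$ of Liu et al. (2023).*

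Thus no marginal vector can be added to their Theorem 5 on the class for which it is stated.

## 6. Symmetric Linear Rules

### 6.1. The Shapley Value

Let $\mathrm{Sh}(S)$ denote the total Shapley value of the members of $S$ in the game $w$.

**Theorem 3.** *Let $2\le k\le n$. The infimum of $\mathrm{Sh}(S)/w(S)$, over all SDGs with $n$ firms and all coalitions of size $k$ with $w(S)>0$, equals*
$$\rho(n,k)=\min_{r\in\{0,\dots,n-k\}}\left\{\frac{r}{n-k+1}+\binom{n-r}{k}\Big/\binom nk\right\}.$$
*Moreover, $\min_k\rho(n,k)=(e+o(1))\ln n/n$.*

For fixed $k$ and $n\to\infty$, the guarantee tends to $\min_{x\in[0,1]}\{x+(1-x)^k\}$. This limit is $3/4$ for pairs and is asymptotic to $\ln k/k$ for large $k$.

### 6.2. The Best Symmetric Linear Rule

The Shapley value does worst on large coalitions. Equal division of the total gain gives a coalition at least $k/n$ of its own gain, so it does worst on small ones. The next theorem gives the best possible compromise.

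**Theorem 4.** *Let $\rho_n^*$ be the supremum of those $\rho$ for which some symmetric linear rule on $n$ firms is $\rho$-stable. Then*
$$\rho_n^*=\Big(\frac12+o(1)\Big)\sqrt{\frac{\pi\ln n}{n}}.$$

The rules that approach this bound let the firms arrive in random order. They redistribute almost all marginal contributions, except those of the last arrivals, whose number is of order $\sqrt{n\ln n}$. Linearity is essential here, since the nucleolus is symmetric and lies in every non-empty core.

**Remark 1.** Theorems 3 and 4 remain true if SDGs are replaced by games with a population monotonic allocation scheme. Such a scheme divides each $w(T)$ into payoffs $\xi_i(T)$, $i\in T$, that are nondecreasing in $T$. Our guarantees use only (1) and the monotonicity of $w$. A scheme implies both, because
$$M_i(T)\ge\xi_i(T)\ge0,\qquad w(S\cup T)-w(T)\ge\sum_{i\in S}\xi_i(S)-\sum_{i\in S\cap T}\xi_i(T).$$
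Each of our hard instances has a scheme, namely the one that gives everything to firm $n$.

## 7. Conclusion

In this paper, we have determined the limits of linear sharing rules for the sewage discharge game. The game need not be directional-convex, yet its stable linear rules are exactly the mixtures of $n!$ explicit rules. Requiring symmetry as well lowers the attainable guarantee to $(\frac12+o(1))\sqrt{\pi\ln n/n}$.

We leave two questions open. What are the stable linear rules on a branching river? Does every SDG have a population monotonic allocation scheme?

# Electronic Companion

## EC.1. Technical Proofs

### EC.1.1. Proof of Lemma 1

The optimal plans form a compact set, so we may choose one that minimizes $\sum_is_i$. Let $s_l,\dots,s_{r-1}$ be a maximal run of positive slacks, where $r\le n+1$. Outsiders have $y_i\ge0$, and $y_l<0$, so $l\in S$.

Suppose $r\notin S$. Let $j$ be the last index in $[l:r-1]$ with $y_j<0$, so that $j\in S$. Lower $s_j,\dots,s_{r-1}$ by a small $\varepsilon$. This raises $y_j$, lowers $y_r$ if $r\le n$, and changes no other entry. The plan remains $S$-feasible and $G_S$ does not fall, which contradicts minimality. Hence $r\in S$, and the runs give the blocks. ∎

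### EC.1.2. Proof of Lemma 2

Given plans $y,y'$, let $y^\vee,y^\wedge$ have as slacks the coordinatewise maximum and minimum of their slacks $s,s'$. The entries $y^\vee_i,y^\wedge_i$ lie between $y_i$ and $y'_i$ and have the same sum. Hence both vectors are plans. The map $s\mapsto(s-t_i)^+$ is nondecreasing, so both are $T$-feasible whenever $y,y'$ are.

(i) Let $y,y'$ be optimal for $A,B$. Then $y^\vee$ is $(A\cup B)$-feasible. Let $i\in A\setminus B$. If $s_i\ge s'_i$, then $y_i^\vee\ge y_i$. Otherwise $s'_i>0$, and $y_i^\vee\ge y_i'=t_i\ge y_i$. Likewise $y^\vee_i\ge y'_i$ on $B\setminus A$.

On $A\cap B$ we have $y_i^\vee\ge\min\{y_i,y_i'\}$, so $g_i(y_i^\vee)+g_i(t_i)\ge g_i(y_i)+g_i(y_i')$. Summing gives the inequality. Monotonicity follows from superadditivity and $w\ge0$.

(ii) Let $y,y'$ be normal plans of $T\cap[1:r]$ and $T\cap[l:n]$. By concavity,
$$G_T(y)+G_T(y')\le G_T(y^\vee)+G_T(y^\wedge).$$
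The plan $y^\vee$ is $T$-feasible. The slack of $y^\wedge$ vanishes for $i<l$ and for $i\ge r$. So $y^\wedge$ vanishes outside $[l:r]$ and is feasible for $T\cap[l:r]$. ∎

### EC.1.3. Proof of Lemma 3

Write $G=G_N$. Let $y^*$ be a normal plan of $[1:r']$ and put $\delta=y-y^*$. The entries of $\delta$ sum to zero, and $\delta_h\ge0$ for $h\in H$.

Put $P_j=\sum_{i\le j}\delta_i^+$ and $Q_j=\sum_{i\le j}\delta_i^-$. For each $h$ with $\delta_h\ge0$, define a vector $\delta^h$. Its entry at $h$ is $\delta_h$, and its entry at $j\ne h$ is minus the length of $(P_{h-1},P_h]\cap(Q_{j-1},Q_j]$. These vectors add up to $\delta$, and the $j$th prefix sum of $\delta^h$ is
$$\int_{P_{h-1}}^{P_h}\big(\mathbf 1[x\le P_j]-\mathbf 1[x\le Q_j]\big)\,dx .$$
Thus every entry and every prefix sum of $\delta^h$ is zero or has the sign of the corresponding quantity for $\delta$. It follows that $y^*+\delta^h$ and $y'=y-\sum_{h\in H}\delta^h$ lie between $y^*$ and $y$ in all entries and all slacks. They are therefore plans.

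Let $h\in H$. The prefix sum of $\delta$ at $l-1$ is $s^*_{l-1}\ge0$, while $\delta^h$ has no positive entry before $l$. So $\delta^h$ vanishes before $l$. For $j>r'$ we have $\delta_j=y_j\ge0$, so $\delta^h$ also vanishes after $r'$.

Consequently $y'$ is a plan on $I$, and $y^*+\delta^h$ is a plan on $[1:r']$ that saturates $h$. This gives
$$G(y')\le w(I),\qquad G(y^*+\delta^h)-G(y^*)\le g_h(t_h)-M_h([1:r']).$$
In each coordinate, $y'-y^*$ and all the $\delta^h$ have a common weak sign. Concavity therefore gives
$$G(y)-G(y')\le\sum_{h\in H}\big(G(y^*+\delta^h)-G(y^*)\big).$$
Combine the last two displays and subtract $\sum_{h\in H}g_h(t_h)$. ∎

### EC.1.4. Proof of Lemma 4

Let $C$ be the set of $i\in S\cap T$ with $w(T\setminus i)\le w(T^{<i})+w(T^{>i})$, and let $O=(S\cap T)\setminus C$. For $i\in O$, a normal plan of $T\setminus i$ saturates $i$ and is $T$-feasible. Hence $M_i(T)\ge g_i(t_i)$.

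Write $C=\{i_1<\dots<i_c\}$, with $i_0=0$ and $i_{c+1}=n+1$. Put $T_j=T\cap[i_j+1:i_{j+1}-1]$. By Lemma 2(ii),
$$M_{i_j}(T)\ge w(T)-w(T^{<i_j})-w(T^{>i_j})\ge w(T^{<i_{j+1}})-w(T^{<i_j})-w(T_j).$$
Summing and using superadditivity, we get
$$\sum_{i\in C}M_i(T)\ge w(T)-\sum_{j=0}^cw(T_j)\ge w(T)-w(T\setminus C).$$
Lemma 2(i), applied to $S$ and $T\setminus C$, gives
$$w(S)+w(T\setminus C)\le w(S\cup T)+\sum_{i\in O}M_i(T).$$
The last two displays imply (1). ∎

### EC.1.5. Proof of Proposition 1

Directional-convexity is unaffected by passing from $v$ to $w$. Suppose it holds under $\pi$. Omitting braces, we have
$$w(1,9)=w(2,9)=w(1,2,9)=32,\qquad w(4,6)=w(5,6)=w(4,5,6)=2,$$
$$w(7,9)=20,\qquad w(8,9)=w(7,8,9)=30.$$
In each triple, the two pairs violate the convexity inequality. Their common firm therefore cannot be the first of the triple under $\pi$. Hence some $h\in\{1,2\}$ and some $j\in\{7,8\}$ precede $9$, and some $i\in\{4,5\}$ precedes $6$.

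Let $A=\{h,i,j\}$. Under $\pi$, the first member of $A\cup\{6,9\}$ lies in $A$, and the last is $6$ or $9$. Directional-convexity then requires
$$w(A\cup6)+w(A\cup9)\le w(A)+w(A\cup\{6,9\}).$$
Each of these coalitions has two options. It may pass no slack beyond firm 3, so that at most two units reach firm 6. Or it may pay the toll of firm 3, in which case it is best to saturate all its members among $6,j,9$. The better option gives the following gains.

| | $w(A\cup6)$ | $w(A\cup9)$ | $w(A)$ | $w(A\cup\{6,9\})$ |
|---|---|---|---|---|
| $j=7$ | 10 | 42 | 4 | 46 |
| $j=8$ | 8 | 42 | 3 | 46 |

The inequality fails in both rows. ∎

### EC.1.6. Proof of Lemma 5

Give firm $z$ supply $0$, toll $1$ and profit $x$. Give all other firms profit $\varepsilon x$, and give the firms downstream of $z$ zero supply and toll. As $\varepsilon\to0$, the value of $T$ tends to $\mathbf 1[z\in T]\min\{1,s_{z-1}\}$. Here $s$ is the largest attainable slack, given by
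$$s_i=s_{i-1}+\sigma_i\quad(i\in T),\qquad s_i=(s_{i-1}-t_i)^+\quad(i\notin T).$$

(i) Split $\omega_i=\sigma_i+t_i$ so that the first $r$ units of weight in river order are supply and the rest are toll. The increments $\sigma_i-\omega_i\mathbf 1[i\notin T]$ are then first nonnegative and afterwards nonpositive. Hence
$$s_{z-1}=\Big(r-\sum_{i<z,\,i\notin T}\omega_i\Big)^+.$$

(ii) Take $z=n$. On $[1:m]$ use the construction in (i), with all weights equal to $k$ and threshold $kr$. Then $s_m\ge k$ if fewer than $r$ of these firms are missing, and $s_m=0$ otherwise.

Give firm $m+1$ supply $1$ and toll $0$. Give firms $m+2,\dots,n-1$ supply $0$ and toll $1$. If $s_m\ge k$, then $s_{n-1}\ge1$. If $s_m=0$, then $s_{n-1}$ is $1$ when $[m+1:n-1]\subseteq T$, and $0$ otherwise. ∎

### EC.1.7. Proof of Theorem 1

*Sufficiency.* Since $\varphi_i^\beta(v)=v(\{i\})+\varphi_i^\beta(w)$, we work with $w$. Put $\alpha_z^l=M_z([l:z])$ and $\alpha_z=\alpha_z^1$. Apply Lemma 2(ii) with $r=z-1$, first to $T=[1:z]$ and then to $T=[1:z]\setminus i$. This gives
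$$\alpha_z\ge\alpha_z^l\quad(l\le z),\qquad D_{iz}\le\alpha_z-\alpha_z^l\quad(i<l\le z).\tag{EC.1}$$

Next we show that $D_{iz}\ge0$. Take a normal plan of $[1:z]\setminus i$. If $i$ is inside a block, Lemma 3 with $I=[1:z]$, $r'=z-1$ and $H=\{i\}$ gives $M_i([1:z])\ge M_i([1:z-1])$. Otherwise,
$$w([1:z]\setminus i)\le w([1:i-1])+w([i+1:z-1])+\alpha_z^{i+1}\le w([1:z-1]\setminus i)+\alpha_z.$$
In both cases $D_{iz}\ge0$.

Fix a coalition $S$. Payments within $S$ cancel, and payments into $S$ are nonnegative. So $S$ receives at least $\sum_{z\in S}\zeta_z$, where
$$\zeta_z=\alpha_z-\sum_{i<z,\,i\notin S}\beta_{iz}D_{iz}.$$
By (2) and (EC.1), for every $l\le z$,
$$\zeta_z\ge\alpha_z^l-\sum_{i\in[l:z-1]\setminus S}D_{iz}.$$
Taking $l=z$ shows that $\zeta_z\ge0$.

Now let $y$ be a normal plan of $S$, let $I=[l:r]$ be a block, and let $H=I\setminus S$. The sum $\sum_{z=h+1}^rD_{hz}$ telescopes to $M_h([1:r])-\alpha_h$. Therefore
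$$\sum_{z\in I\setminus H}\zeta_z\ \ge\sum_{z\in I\setminus H}\alpha_z^l+\sum_{h\in H}\big(\alpha_h-M_h([1:r])\big)\ \ge\ w(I)-\sum_{h\in H}M_h([1:r])\ \ge\ G_{I\setminus H}(y),$$
where the last step is Lemma 3. Summing over blocks shows that $S$ receives at least $w(S)$.

*Necessity.* Let $\varphi$ be linear and stable. For $|T|\ge2$, the game $U_T$ is a threshold game with $z=\max T$ and $r=1$. The game $U_{\{i\}}$ is the SDG in which only firm $i$ has capacity and it earns $1$. So $\varphi(U_T)$ is in the core of $U_T$, which means that it is a probability vector on $T$. Define $\beta_{iz}=\varphi_i(U_{\{i,z\}})$ for $i<z$.

Let $z=\max T$, and let $i,j\in T\setminus z$ be distinct. Consider
$$V=U_{T\setminus i}+U_{T\setminus j}-U_T.\tag{EC.2}$$
This is the threshold game with $r=2$, weight $1$ on $i$ and $j$, weight $2$ on the rest of $T\setminus z$, and weight $0$ elsewhere. Since $N\setminus i$ wins, every core allocation pays $i$ zero. Also $\varphi_i(U_{T\setminus i})=0$. Hence $\varphi_i(U_T)=\varphi_i(U_{T\setminus j})$.

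Deleting members one at a time gives $\varphi_i(U_T)=\beta_{iz}$. Taking $T=[1:z]$ yields (2).

In the game $U_T$, the quantity $M_j([1:j])$ is $1$ for $j=z$ and $0$ otherwise. Likewise $D_{ij}$ is $1$ if $j=z$ and $i\in T$, and $0$ otherwise. So $\varphi^\beta(U_T)=\varphi(U_T)$. The games $U_T$ form a basis, so $\varphi=\varphi^\beta$, and $\beta$ is unique.

*Marginal vectors.* A marginal vector gives all of $U_T$ to the member of $T$ that arrives last. If it equals $\varphi^\beta$, then $\beta_{iz}=\mathbf 1[i\text{ arrives after }z]$, and (2) is the stated condition on the order.

Conversely, suppose the condition holds. The last member of $T$ is then the unique member arriving after $\max T$, or $\max T$ itself if there is none. So the marginal vector equals $\varphi^\beta$.

Such orders are built by inserting $z=2,\dots,n$ in turn, each in the last or second-to-last place. There are $2^{n-1}$ of them. ∎

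### EC.1.8. Proof of Theorem 2

*Necessity.* A monotone $\{0,1\}$-valued game violates the convexity inequality only when $A$ and $B$ win and $A\cap B$ loses. This never happens in $U_T$. In the game (EC.2), it forces $z\in A\cap B$ and places $i$ or $j$ in $B\setminus A$. Directional-convexity does not constrain such a pair. So all these games are directional-convex, and the previous argument gives $\varphi=\varphi^\beta$ with (2).

For $z\ge3$, consider $U_{\{1,2\}}+U_{\{2,z\}}-U_{\{1,2,z\}}$. A violating pair has $2\in A\cap B$, and has firm 1 in exactly one of $A,B$. So this game is also directional-convex. Its core gives everything to firm 2. The rule pays $1-\beta_{12}$ to firm 2 and $\beta_{12}-\beta_{1z}$ to firm 1. Hence $\beta_{12}=\beta_{1z}=0$.

*Sufficiency.* Directional-convexity gives
$$M_z(A\cup z)\le M_z(B\cup z)\quad\text{whenever }1\in A\subseteq B\subseteq[1:z-1].$$
In particular $D_{iz}\ge0$ for $i>1$, so all payments are nonnegative. Define $\zeta_z$ as in the previous proof, now for $v$.

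Suppose $1\in S$. For $z\in S$, the number $\zeta_z$ is a convex combination of terms $M_z(B\cup z)$ with $S^{<z}\subseteq B\subseteq[1:z-1]$. So $\zeta_z\ge M_z(S^{<z}\cup z)$, and these bounds sum to $v(S)$.

Suppose $1\notin S$. Firm 1 receives exactly $v(\{1\})$, so $S$ receives at least $v(S\cup1)-v(\{1\})\ge v(S)$.

*Counting.* Each $z\ge2$ has $z-1$ extreme choices, which gives $(n-1)!$ rules. The marginal vectors are the $2^{n-2}$ orders of Theorem 1 that begin with firm 1. The orders of Liu et al. begin with firm 1, cut $[2:n]$ into intervals, and move the head of each interval to its end. They satisfy our condition and there are $2^{n-2}$ of them, so the two sets coincide. ∎

### EC.1.9. Proof of Theorem 3

*The guarantee.* Put $m=n-k$ and scale so that $w(S)=1$. Fix $R\subseteq N\setminus S$. Let $h_l$ be the average of $w(R\cup A)$ over $A\subseteq S$ with $|A|=l$. Averaging (1) over $T=R\cup A$ gives
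$$l(h_l-h_{l-1})\ge1-h_k+h_l\qquad(1\le l\le k).$$
Put $H_l=(1-h_k+h_l)^+$. Then $lH_{l-1}\le(l-1)H_l$. So $H_0=0$, $H_k=1$, and $H_l/l$ is nondecreasing. Hence $H$ is a convex combination of the profiles
$$l\mapsto(l/k)\,\mathbf 1[l\ge q],\qquad q=1,\dots,k.$$
Since $h$ is nondecreasing, we also have $h_l-h_{l-1}\ge H_l-H_{l-1}$.

In a uniformly random order, the $l$th member of $S$ is preceded by exactly $j$ outsiders with probability
$$P_{lj}=\binom{j+l-1}{j}\binom{m-j+k-l}{m-j}\Big/\binom nk.$$
The orders within $S$ and within $N\setminus S$ are independent of how they interleave. So
$$\mathrm{Sh}(S)=\sum_{j=0}^m\mathbb E_{|R|=j}\sum_{l=1}^kP_{lj}(h_l-h_{l-1}).$$
For the $q$th profile, the inner sum equals $F_j(q)=\frac1k\big(qP_{qj}+\sum_{l>q}P_{lj}\big)$. We have
$$F_j(q+1)-F_j(q)=\frac qk(P_{q+1,j}-P_{qj}),\qquad\frac{P_{q+1,j}}{P_{qj}}=\frac{j+q}{q}\cdot\frac{k-q}{m-j+k-q}.$$
The ratio is nonincreasing in $q$, so $F_j$ first rises and then falls. Its minimum is attained at $q=1$ or $q=k$.

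Here $F_j(1)=1/(m+1)$, the probability that a given member of $S$ follows exactly $j$ outsiders. Also $F_j(k)=P_{kj}$. Thus
$$\mathrm{Sh}(S)\ge\sum_{j=0}^m\min\Big\{\frac1{m+1},\,P_{kj}\Big\}=\rho(n,k).$$
The equality holds because $P_{kj}$ increases in $j$, $P_{k0}\le1/(m+1)$, and $\sum_{j\le m-r}P_{kj}=\binom{n-r}k/\binom nk$.

*Tightness.* The term $r=0$ equals $1$ and is attained by $U_S$. For $r\ge1$ use $\Gamma(k,r)$, where $S$ has gain $1$. Call the firm whose arrival creates a winning coalition the *pivot*.

Let $o$ be the $r$th outsider from the end of the order. The pivot lies in $S$ exactly when firm $n$ arrives after $o$, or all of $S$ arrives before $o$. Otherwise the pivot is $o$. The two events are disjoint, so
$$\mathrm{Sh}(S)=\frac r{m+1}+\binom{n-r}k\Big/\binom nk=\frac r{m+1}+\prod_{i=0}^{r-1}\frac{m-i}{n-i}.\tag{EC.3}$$

*Asymptotics.* The product is at most $(m/n)^r$. Taking $m=\lfloor n/e\rfloor$ and $r=\lceil\ln n\rceil$ makes (EC.3) equal to $(e+o(1))\ln n/n$.

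Conversely, suppose (EC.3) is at most $3\ln n/n$. Then $1\le r\le3(m+1)\ln n/n$, so $m\to\infty$ and $r^2/m\to0$. The product is then $(1+o(1))(m/n)^r$, which forces $r\ln(n/m)\ge(1-o(1))\ln n$. Since $m\ln(n/m)\le n/e$, we get $r/(m+1)\ge(e-o(1))\ln n/n$. ∎

### EC.1.10. Proof of Theorem 4

Put $\lambda=\sqrt{\ln n/(2n)}$. We show that $\rho_n^*/\lambda\to\sqrt{\pi/2}$.

**Part 1: rules that approach the bound.** Let $Q(u)=\int_0^\infty e^{-ut-t^2/2}dt$ and $\psi(u)=uQ(u)$. For $u>0$ we have $\psi(u)=\int_0^\infty e^{-t-t^2/(2u^2)}dt$, so $\psi$ is nondecreasing with values in $[0,1)$. Since $Q'=\psi-1$,
$$\int_0^u(1-\psi)+\frac{\psi(u)}u=Q(0)=\sqrt{\pi/2}\qquad(u>0).\tag{EC.4}$$

Let $T_p$ contain each firm independently with probability $p$. In the game $w$, put
$$\mu_i(p)=\mathbb E\,M_i(T_p\cup i),\qquad W(p)=\mathbb E\,w(T_p),$$
so that $W'=\sum_i\mu_i$. Fix $\delta\in(0,1)$ and let $\tau(p)=(1-\delta)\psi((1-p)/\lambda)$. Define
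$$\varphi_i(v)=v(\{i\})+\int_0^1(1-\tau)\mu_i\,dp+\frac1n\int_0^1\tau W'\,dp.$$
This is a symmetric linear rule.

Let $|S|=k$, and let $\Phi$ be the total payoff of $S$ above its singleton values. Monotonicity gives $\Phi\ge0$, so we may scale to $w(S)=1$. Put
$$I(p)=\sum_{i\in S}\mu_i(p),\qquad L(p)=\mathbb E[w(T_p\cup S)-w(T_p)],\qquad J(p)=kp^{k-1}.$$
We claim that
$$I+L\ge1,\qquad W+L\ge1,\qquad I\ge JL.$$
The first inequality follows by taking expectations in (1), and the second from monotonicity.

For the third, condition on $T_p\setminus S$. Let $h(q)$ be the expected gain when the members of $S$ are included with probability $q$. Then $h'(q)$ is a nonnegative combination of the terms $q^j(1-q)^{k-1-j}$. So $h'(q)\le(q/p)^{k-1}h'(p)$ for $q\ge p$. Integrating gives $h(1)-h(p)\le h'(p)/J(p)$, and averaging proves the claim.

In particular, $I\ge J/(1+J)$. We distinguish two cases, and all estimates are uniform in the game and in $S$.

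*Case $k\le\sqrt n/\ln n$.* Here $\Phi\ge\delta\int_0^1I\ge\delta/(k+1)$, which exceeds $2\lambda$ for large $n$.

*Case $k>\sqrt n/\ln n$.* Define $p_0$ by $p_0^k=(\ln n)^2/\sqrt n$, and put $u=(1-p_0)/\lambda$. Then $1-p_0=(1+o(1))\ln n/(2k)$, so $k/n=(1+o(1))\lambda/u$.

If $L\ge\delta$ throughout $[0,p_0]$, then $\Phi\ge\delta^2\int_0^{p_0}J=\delta^2p_0^k$, which exceeds $2\lambda$ for large $n$.

Otherwise $W(p_0)\ge1-\delta$. Since $\tau$ is nonincreasing, $\int_0^1\tau W'\ge(1-\delta)^2\psi(u)$. On $[p_0,1]$ we have $J\ge\ln n$, so $I\ge1-o(1)$ there. By (EC.4),
$$\Phi\ge(1-o(1))\,\lambda\int_0^u(1-\psi)+(1-\delta)^2\frac kn\psi(u)\ge\big((1-\delta)^2-o(1)\big)\lambda\sqrt{\pi/2}.$$

Letting $\delta\to0$ gives $\liminf\rho_n^*/\lambda\ge\sqrt{\pi/2}$.

**Part 2: no rule does better.**

*Step 1: representation.* Take real numbers $\tau_1,\dots,\tau_{n-1}$, and put $\tau_n=0$. Let the firms arrive in uniformly random order, and say that the $i$th firm from the end has *rank* $i$. That firm keeps the fraction $1-\tau_i$ of its marginal contribution and divides the rest equally among its $n-i$ predecessors. Expected payoffs define a symmetric linear rule.

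Consider the game in which a coalition wins if it contains $n$ and misses at most $r$ firms. If firm $n$ has rank $i\le r$, it is the pivot. Otherwise the unit is divided among the first $n-r$ positions, and firm $n$ is uniformly placed among them. Its payoff is therefore
$$\frac1n\Big(r+1-\sum_{i\le r}\tau_i\Big),\qquad0\le r\le n-1.\tag{EC.5}$$
So the affine map from $\tau$ to rules is injective.

A symmetric linear rule is determined by what it pays a non-member of $T$ in $U_T$, for $|T|=1,\dots,n-1$. These rules thus form an affine space of dimension at most $n-1$. Hence each of them arises from some $\tau$.

*Step 2: bounds on $\tau$.* A $\rho$-stable rule makes nonnegative payments in threshold games. So (EC.5) gives $\sum_{i\le r}\tau_i\le r+1$ for $r\le n-2$.

Next take the threshold game with $z=n$, $\omega_1=0$, all other weights equal to $1$, and threshold $r\le n-2$. Among the firms $2,\dots,n$, the pivot is $j$th from the end with probability $1/(n-1)$ for each $j<r$, and with probability $(n-r)/(n-1)$ for $j=r$. Given $j$, firm 1 precedes the pivot with probability $(n-j)/n$, and then receives $\tau_j/(n-j)$. Its payoff is nonnegative, so $(n-r)\tau_r+\sum_{j<r}\tau_j\ge0$. Therefore
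$$\tau_r^-\le\frac r{n-r}\qquad(r\le n-2).\tag{EC.6}$$
Put $A(x)=\sum_{i\le x}\tau_i^+$. The two bounds show that $A(x)\le x+o(n\lambda)$ whenever $x=O(n\lambda)$.

Now take any sequence of $\rho_n$-stable symmetric linear rules, and let $\bar\rho=\limsup\rho_n/\lambda$. By Helly's selection theorem, we may pass to a subsequence on which $\rho_n/\lambda\to\bar\rho$ and
$$\frac{A(un\lambda)}{n\lambda}\to F(u)\quad\text{for all }u\ge0.$$
The limit $F$ is nondecreasing, and $0\le F(u)\le u$.

*Step 3: gate games.* Fix $0<u_1<u_2<u_3$. Let $k=\lceil n\lambda/u_1\rceil$, let $r$ be an integer in $(u_1n\lambda,\,u_2n\lambda]$, and consider $\Gamma(k,r)$. Since $rk/n\ge\frac12\ln n$, the product in (EC.3) is at most $n^{-1/2}=o(\lambda)$. Hence $\mathrm{Sh}(S)\le u_2\lambda+o(\lambda)$.

Let $i$ be the rank of the pivot, and let $Z$ be the number of its predecessors in $S$. For large $n$, winning coalitions have at least three members, so $i\le n-2$. Stability gives
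$$\rho_n\le\mathrm{Sh}(S)+\mathbb E\Big[\tau_i\Big(\frac Z{n-i}-\mathbf 1[\text{pivot}\in S]\Big)\Big].\tag{EC.7}$$
We split the expectation into three parts.

(a) *The pivot is in $S$ and $\tau_i<0$.* The integrand is at most $\tau_i^-$. By (EC.6), ranks $i\le n/\ln n$ contribute at most $\mathrm{Sh}(S)/(\ln n-1)=o(\lambda)$. If $i>n/\ln n$, then at least $r$ outsiders are still missing when the pivot arrives, so all of $S$ must be present. This has probability at most $(1-k/n)^{n/\ln n-1}=o(n^{-2})$, while $\tau_i^-\le n$. The total is $o(\lambda)$.

(b) *The pivot is in $S$ and $\tau_i\ge0$.* The integrand is nonpositive, so we keep only the events in which firm $n$ has rank $i\le r$. Each has probability $1/n$ and makes firm $n$ the pivot. The contribution is at most
$$-\Big(1-\frac k{n-r}\Big)\frac{A(r)}n\le-\lambda F(u_1)+o(\lambda).$$

(c) *The pivot is outside $S$.* It is then the $r$th outsider from the end. Denote the rank of that outsider by $i(r)$, so that $r\le i(r)\le r+k$. The contribution is at most
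$$\frac k{n-r-k}\,\mathbb E\,\tau^+_{i(r)}=(1+o(1))\frac\lambda{u_1}\,\mathbb E\,\tau^+_{i(r)}.$$

We now average over $r$. The coalition $S$ is the same for all $r$, so we may use one random order throughout. The ranks $i(r)$ are then strictly increasing in $r$. With $r_2=\lfloor u_2n\lambda\rfloor$, this gives
$$\sum_r\tau^+_{i(r)}\le A(i(r_2))-A(u_1n\lambda).$$
The right side is always $O(n\lambda)$. Moreover, $\mathbb E[i(r_2)-r_2]=kr_2/(n-k+1)=O(\ln n)$. By Markov's inequality, $i(r_2)\le u_3n\lambda$ with probability $1-o(1)$.

Averaging (EC.7), dividing by $\lambda$ and passing to the limit, we obtain
$$\bar\rho\le u_2-F(u_1)+\frac{F(u_3)-F(u_1)}{u_1(u_2-u_1)}.$$

*Step 4: integration.* Take $(u_1,u_2,u_3)=(u,\,u+\varepsilon,\,u+\varepsilon+\varepsilon^2)$ and let $\varepsilon\to0$. A monotone function is differentiable almost everywhere, so
$$\bar\rho\le u-F(u)+\frac{F'(u)}u\quad\text{for almost every }u>0.$$
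Integrate this against the probability density $ue^{-u^2/2}$. Since $\int_0^uF'\le F(u)$, Fubini's theorem gives
$$\int_0^\infty F'(u)\,e^{-u^2/2}du\le\int_0^\infty F(u)\,ue^{-u^2/2}du<\infty.$$
The terms involving $F$ therefore contribute at most zero, and
$$\bar\rho\le\int_0^\infty u^2e^{-u^2/2}du=\sqrt{\pi/2}.$$
Together with Part 1, this proves the theorem. ∎
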